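# Rigidity of Causal Structure under Unknown Undersampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A time series measured at an unknown, too-slow rate yields a graph that many causal structures might explain. Current methods find these explanations by combinatorial search, and little is known about what the search will return. This paper shows that, in locally tree-like systems, the only source of underdetermination is symmetry. We determine every graph and rate that could have produced the measured graph, with no restriction on the competitors. The rate is unique, and the graphs correspond one-to-one to certain automorphisms of the unrolled structure. We then consider typical graphs with bounded degrees, each at least three. A polynomial-time algorithm recovers every edge and the rate until shortly before the measured graph becomes a superclique. For typical regular graphs of degree at least 20, we find the whole equivalence class over almost this entire range. It is a singleton for the first half of the range, and afterwards contains only powers of the true graph.

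**Keywords:** Causal learning, undersampling, equivalence classes, graph roots, random graphs

## 1. Undersampling, Underdetermination, and Symmetry

Suppose that a system with feedback is measured once every $u$ steps, where $u$ is unknown. Even a perfect learner then obtains a graph whose edges summarize $u$ steps of influence, and which may share no edge with the truth. Danks and Plis (2013) formalized this problem. They showed that the membership of an aperiodic strongly connected component (SCC) survives undersampling, but that the component eventually becomes a *superclique*, with every possible edge present. They left open how to learn the inside of an SCC before that happens.

Later work gave complete searches for the graphs that explain a measured graph (Plis et al., 2015a,b; Hyttinen et al., 2017; Abavisani et al., 2023). Deciding whether any explanation exists is NP-complete (Hyttinen et al., 2017). In practice, the solver of Abavisani et al. timed out on all of their 32-node SCCs at $u=4$. Simulations nonetheless often find just one explanation (Plis et al., 2015a). Other approaches obtain identifiability from more than the measured graph, using non-Gaussian linear models (Gong et al., 2015; Tank et al., 2019) or proxy variables (Liu et al., 2023).

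The closest mathematical results concern graph roots. Kutz (2004) proved that finding roots of directed graphs is NP-hard, and tied the roots of subdivision digraphs to graph isomorphism. For undirected graphs and a known exponent, leafless roots of sufficiently large girth are unique (Levenshtein, 2008) and efficiently computable (Adamaszek and Adamaszek, 2010). Those results compare a root only with other roots of large girth. Causal learning requires more, since a competing explanation may use any graph and any rate.

We fix notation in Section 2, and locate the rates at which a typical measured graph saturates in Section 3. Section 4 contains the main results: an exact description of all competing explanations, and an algorithm for within-SCC structure. Throughout, the measured graph is taken to be known without error.

## 2. Representing Undersampled Structures

A causal graph $\mathcal G$ is a directed graph, possibly with self-loops, on a set $V$ of $n$ variables. Its adjacency matrix is $A$, and matrix products are Boolean. A *walk* is a directed sequence that may revisit nodes. Let $D_t(x)$ be the set of nodes reached from $x$ by walks of length exactly $t$, and let $U_t(x)$ be the set of nodes that reach $x$ by such walks.

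The undersampled graph $\mathcal G^u$ has directed edges $A^u$. It has $i\leftrightarrow j$, for $i\ne j$, when $U_\ell(i)\cap U_\ell(j)\neq\emptyset$ for some $\ell<u$. Its *equivalence class* is
$$[\![\mathcal G^u]\!]=\{(\mathcal K,v):\ \mathcal K\text{ is any causal graph on }V,\ v\ge1,\ \mathcal K^v=\mathcal G^u\}.$$

The *unrolled graph* $\mathbf T$ has node set $V\times\mathbb Z$, with $(i,t)\to(j,t+1)$ whenever $i\to j$. *Layer $t$* is $V\times\{t\}$, and $\sigma(i,t)=(i,t+1)$ is the time shift. Write $y\le z$ if $y=z$ or there is a directed path from $y$ to $z$. In particular, a node counts as its own ancestor and descendant. Two consecutive layers form the *DBN graph*, which is *asymmetric* if its only layer-preserving automorphism is the identity. If $\mathcal G$ is an SCC whose loop lengths have gcd 1, then $\mathbf T$ is connected.

Below, balls, simple paths and cycles ignore edge directions, and two opposite edges form a cycle. Balls are induced subgraphs. Call $\mathcal G$ *$R$-tree-like* if it has one of three types:

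- **(i)** All in- and out-degrees are at least 2, and no ball of radius $R$ in $\mathbf T$ has a cycle.
- **(ii)** All in- and out-degrees are at least 3, and no ball of radius $R$ in $\mathbf T$ has two cycles.
- **(iii)** Every node has a self-loop, another parent and another child. Apart from self-loops, no ball of radius $R$ in $\mathcal G$ has a cycle.

Type (iii) includes every nonsingleton SCC of large girth in which all variables are autocorrelated. Type (ii) includes typical random graphs, defined as follows.

Fix $\Delta$, and prescribe in- and out-degrees $d_i^-,d_i^+\in[3,\Delta]$ with common sum $m$. A *random graph* is chosen uniformly among causal graphs with these degrees. Its branching rate is $\nu=\sum_i d_i^-d_i^+/m\in[3,\Delta]$. It is *$d$-regular* if all degrees equal $d$, in which case $\nu=d$. A statement holds *with high probability* (whp) if its probability tends to 1 as $n\to\infty$.

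## 3. "Forward" Inference

We first determine how much undersampling a typical graph can absorb. Let $u^\circ$ be the first rate at which all bidirected edges are present. Let $u^*$ be the first rate at which $\mathcal G^u$ is a superclique. All proofs are in the Appendix.

**Theorem 1** *For a random graph, whp,*
$$u^*=\log_\nu n+O(\log\log n),\qquad u^\circ=\tfrac12\log_\nu n+O(\log\log n).$$

The bidirected edges therefore saturate halfway to the superclique. Theorem 5 will show that, for regular graphs of large degree, this is where underdetermination begins.

## 4. Causal Search

One kind of underdetermination is unavoidable: nodes at unmeasured timesteps can sometimes be renamed so that the system still looks time-invariant. Define a *twist* to be an automorphism $\psi$ of $\mathbf T$ that carries each layer to the next and satisfies $\psi^u=\sigma^u$. Let $\mathcal G_\psi$ have $i\to j$ exactly when $(i,0)\to\psi(j,0)$ in $\mathbf T$. The trivial twist $\sigma$ gives $\mathcal G$ itself. Our main theorem says that nothing else can happen.

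**Theorem 2** *Let $u\ge2$, and let $\mathcal G$ be $20u$-tree-like with $\mathbf T$ connected. Then*
$$[\![\mathcal G^u]\!]=\{(\mathcal G_\psi,u):\ \psi\text{ is a twist}\},$$
*and distinct twists give distinct graphs. In particular, the rate is identifiable, and the class is a singleton if the DBN graph is asymmetric.*

The theorem is deterministic and places no upper bound on degrees. Nontrivial twists do occur. For example, any automorphism $\pi$ of $\mathcal G$ with $\pi^u=\mathrm{id}$ gives the twist $(i,t)\mapsto(\pi i,t+1)$. Some degree condition is also needed, since a directed ring without self-loops looks the same at rates $u$ and $u+n$.

When there is no symmetry, the unique explanation can be constructed directly. Algorithm 1 finds the parent sets of $\mathcal G$ without knowing which variable each belongs to, and does the same for the child sets. Matching the two families supplies the missing names.

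> **Algorithm 1: Recovering $\mathcal G$ and $u$**
>
> **Input:** the directed edges $H$ of $\mathcal G^u$, a size $q\in\{2,3\}$, and a tolerance $\theta\ge0$.
>
> **begin** find unnamed parent and child sets
> 1. Let $H_i$ be the set of children of $i$ in $H$.
> 2. For each $q$-element set $\tau\subseteq V$, let $\mathrm{cl}(\tau)=\{j: |(\bigcap_{i\in\tau}H_i)\setminus H_j|\le\theta\}$.
> 3. Let $\mathcal P$ be the family of inclusion-minimal sets of the form $\mathrm{cl}(\tau)$.
> 4. Repeat with $H$ reversed to obtain a family $\mathcal C$.
>
> **begin** name the sets and find the rate
>
> 5. Form the bipartite membership graphs on $(V,\mathcal P)$ and $(\mathcal C,V)$.
> 6. Find an isomorphism $\phi$ from the first to the second that takes $\mathcal P$ to $V$.
> 7. Output the graph $\hat A$ with edges $i\to\phi(P)$ for $i\in P\in\mathcal P$, and the least $v\le n^2$ with $\hat A^v=H$.

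For bounded degrees, step 6 takes polynomial time (Luks, 1982). Step 2 is an approximate form of the closure operator of formal concept analysis (Ganter and Wille, 1999). Recovering one sparse layer from overlaps also appears in work on deep random networks (Neyshabur and Panigrahy, 2013; Arora et al., 2014). There the layers are independent, and hidden nodes need no names.

**Corollary 3** *In Theorem 2, suppose that degrees are bounded and the DBN graph is asymmetric. Then Algorithm 1 returns $(\mathcal G,u)$ in polynomial time, using $\theta=0$, with $q=3$ for type (ii) and $q=2$ otherwise.*

For typical graphs, the algorithm keeps working well beyond the range covered by Theorem 2.

**Theorem 4** *There are constants $c,c',K>0$, depending only on $\Delta$, such that a random graph whp has both of the following properties.*

*(a) $[\![\mathcal G^u]\!]=\{(\mathcal G,u)\}$ for every $2\le u\le c\,u^*$.*

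*(b) For every $2\le u\le u^*-c'\log\log n$, Algorithm 1 returns $(\mathcal G,u)$ in polynomial time, using $q=3$ and $\theta=\max_i|H_i|/(\ln n)^{3K}$.*

Part (b) finds the true graph, but does not list its competitors. For regular graphs we can do that at almost every rate below $u^*$.

**Theorem 5** *Fix $d\ge20$ and $\varepsilon>0$. For a random $d$-regular graph, whp, the following holds for every $2\le u\le(1-\varepsilon)\log_d n$. If $C$ is any Boolean matrix with $C^v=A^u$, then $v$ divides $u$ and $C=A^{u/v}$. Consequently,*
$$[\![\mathcal G^u]\!]=\{(A^k,\,u/k):\ k\text{ divides }u,\text{ and either }k=1\text{ or }k\le u-u^\circ+1\}.$$

In this range, the class is a singleton if $u\le u^\circ$ or $u$ is prime. It is not a singleton if $u>u^\circ$ is even. Its other members describe the same system with a coarser clock, and the truth is always its unique sparsest member. By Theorem 4(b), the entire class is computable in polynomial time.

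## 5. Conclusion

For locally tree-like systems, an undersampled graph determines the rate, and determines the causal structure up to symmetry. Typical graphs have no such symmetry, and their within-SCC structure can be recovered efficiently almost until the superclique appears.

Several cases remain open. Our theorems do not cover variables with only one parent or child, or arbitrary mixtures of variables with and without self-loops. Theorem 5 is proved only for regular graphs of degree at least 20, and Theorem 4 omits the last $O(\log\log n)$ rates. The random-graph results are asymptotic, and errors in the measured graph need a separate analysis.

## Appendix A. Proofs of theorems

We prove the deterministic results first. Throughout, $H=A^u$.

For a node $z$ of $\mathbf T$, let $\mathrm{an}_a(z)\subseteq V$ name its ancestors in layer $a$, and let $\mathrm{de}_b(z)\subseteq V$ name its descendants in layer $b$. A *biclique on layers $(a,b)$* is a pair $(I,J)$ of nonempty sets with $I\times J\subseteq A^{b-a}$. Bicliques are ordered by inclusion of both sides. A node $z$ in layers $a,\dots,b$ gives the biclique
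$$[z]_{a,b}=(\mathrm{an}_a(z),\mathrm{de}_b(z)),$$
called its *rectangle*.

**Lemma 6** *Let $F$ be a finite DAG with at most one (undirected) cycle.*

*(a) Two nodes $x,x'$ have at most two minimal common descendants. If they have two, $y$ and $y'$, then the cycle is a* crown*: it consists of four nontrivial directed paths from two nodes $p,p'$ to $y,y'$. Moreover, $p$ and $p'$ are the nodes of the cycle nearest to $x$ and $x'$, respectively.*

*(b) Let $X,Y$ be nonempty sets with $X\le Y$ elementwise. Then either $X\le z\le Y$ for some node $z$, or the cycle is a crown, each node of $X$ is an ancestor of $p$ or $p'$, and each node of $Y$ is a descendant of $y$ or $y'$.*

**Proof** (a) A minimal common descendant $y$ gives a simple path $x\to\dots\to y\leftarrow\dots\leftarrow x'$ consisting of ancestors of $y$. So no minimal common descendant lies on the path of another. There are at most two simple paths from $x$ to $x'$. If there are two, they differ only in which arc of the cycle they use between the nodes $p\ne p'$ nearest to $x$ and $x'$. Hence $y$ and $y'$ are interior to these two arcs.

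(b) Repeatedly replace two nodes of $X$ by their minimal common descendant, as long as it is unique. This preserves $X\le Y$. Either we reach a single node $z$, or by (a) the cycle is a crown and every node of $Y$ descends from $y$ or $y'$. In the latter case, apply the reversed argument to $Y$ and the original $X$. It gives either $z$ or the assertion about $X$. ∎

**Lemma 7** *Let $\mathcal G$ be $R$-tree-like, and let $0<b-a\le R/2$.*

*(a) Let $y,z$ lie in layers $a,\dots,b-1$. If $\mathrm{de}_b(z)\subseteq\mathrm{de}_b(y)$, then $y\le z$. For types (i) and (ii), it suffices that every child of $z$ shares a descendant in layer $b$ with $y$. The time-reversed statements also hold.*

*(b) If $b-a\le R/3$, every biclique on $(a,b)$ is contained in a rectangle or, for type (ii) only, in the biclique $(\mathrm{an}_a(p)\cup\mathrm{an}_a(p'),\ \mathrm{de}_b(y)\cup\mathrm{de}_b(y'))$ of a crown.*

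**Proof** First consider types (i) and (ii). For (a), suppose $y\not\le z$. For each child $c$ of $z$, a minimal common descendant of $c$ and $y$ in layers at most $b$ gives a simple path from $z$ to $y$ starting with $z\to c$. These paths are distinct and lie in the ball of radius $R$ around $z$. There are at least two for type (i) and at least three for type (ii), which is impossible. For (b), apply Lemma 6(b) to the union of the directed paths between the two sides. This union lies in a ball of radius $3(b-a)$.

Now consider type (iii). Here $(x,t)\le(x',t')$ means $\delta(x,x')\le t'-t$, where $\delta$ is directed distance in $\mathcal G$. For (a), write $z=(x,t)$ and $y=(x',t')$. Since $x\in\mathrm{de}_b(z)$, we have $\delta(x',x)\le b-t'$. Extend a shortest path from $x'$ to $x$ by $b-t$ non-loop edges, ending at $w\in\mathrm{de}_b(z)$. The result lies in a tree, so
$$\delta(x',x)+b-t=\delta(x',w)\le b-t'.$$
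Thus $y\le z$.

For (b), the shortest paths from $I$ to $J$ form a tree. Lemma 6(b) gives a node $x$ on all of them. Hence $\max_{i\in I}\delta(i,x)+\max_{j\in J}\delta(x,j)\le b-a$, and the rectangle of $(x,\,a+\max_i\delta(i,x))$ contains $(I,J)$. ∎

Part (a) has two consequences that we use repeatedly. The rectangle of a node strictly between layers $a$ and $b$ is a maximal biclique. Also, no variable's parent set contains that of another, and likewise for child sets.

**Theorem 2** *If $u\ge2$, $\mathcal G$ is $20u$-tree-like and $\mathbf T$ is connected, then $\psi\mapsto(\mathcal G_\psi,u)$ is a bijection from twists to $[\![\mathcal G^u]\!]$.*

**Proof** For a twist $\psi$, the map $(w,t)\mapsto\psi^t(w,0)$ is a layer-preserving isomorphism from the unrolled graph of $\mathcal G_\psi$ to $\mathbf T$. It fixes layers $0$ and $u$ pointwise, so $\mathcal G_\psi^u=\mathcal G^u$. Nodes are determined by their parent sets, and also by their child sets. So $\mathcal G_\psi$ determines $\psi$ on layer 0, and then on every layer.

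Conversely, let $\mathcal K^v=\mathcal G^u$, where $\mathcal K$ has matrix $C$. Then $C^v=H$, so $C$ commutes with $H$ and has no zero row or column. For $S\subseteq V$, write $CS$ for its set of $C$-parents and $SC$ for its set of $C$-children. For $0\le h\le v$, define
$$f(I,J)=(C^hI,\ JC^{v-h}),\qquad g(I,J)=(C^{v-h}I,\ JC^h).$$
Let $a,b$ be multiples of $u$. Then $f$ takes bicliques on $(a,b)$ to bicliques on $(a,b+u)$, and $g$ takes them to bicliques on $(a-u,b)$. Both maps preserve inclusion. Their composite, in either order, sends $(I,J)$ to $(HI,JH)$, and so sends $[z]_{a,b}$ to $[z]_{a-u,b+u}$. This device parallels shift equivalence in symbolic dynamics (Williams, 1973).

Fix $z$ in layer $t$, and let $a<t<b$ be the nearest multiples of $u$ strictly on either side.

*Step 1: $f([z]_{a,b})$ is contained in a rectangle.* Suppose not. By Lemma 7(b), $\mathcal G$ has type (ii), and $f([z]_{a,b})$ lies in the biclique $B$ of a crown $p,p',y,y'$. The nodes $p,p'$ are incomparable, since a directed path between them would be a third simple path. The same holds for $y,y'$. By maximality,
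$$g(B)=[z]_{a-u,b+u}=:(I^*,J^*).$$

Put $(I_p,J_p)=g([p]_{a,b+u})$, and similarly for $p'$. Then $I_p\cup I_{p'}=I^*$ and $J_p\supseteq J^*$. If $J_p=J^*$, multiplying by $C^{v-h}$ gives $\mathrm{de}_{b+2u}(p)\subseteq\mathrm{de}_{b+2u}(p')$. Lemma 7(a) would then give $p'\le p$. So there is a node $\omega\in J_p\setminus J^*$, and likewise a node $\omega'\in J_{p'}\setminus J^*$. Regard both as nodes of layer $b+u$.

Neither node descends from $z$, but every ancestor of $z$ in layer $a-u$ reaches one of them. Since $z$ has at least three parents, two of its parents each share an ancestor with the same node, say $\omega$. Taking maximal common ancestors gives two simple paths from $z$ to $\omega$ that leave $z$ along different incoming edges. So the ball around $z$ has a cycle using two edges into $z$.

The time-reversed argument, with $y,y'$ in place of $p,p'$, gives a cycle in that ball using two edges out of $z$. These cycles are different, a contradiction.

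*Step 2: $C$ induces an automorphism of $\mathbf T$.* Choose $z'$ with $f([z]_{a,b})\subseteq[z']_{a,b+u}$. Its layer is between $t-u$ and $t+2u$. Applying $g$ and using maximality gives $g([z']_{a,b+u})=[z]_{a-u,b+u}$. Applying $f$ then gives $\mathrm{an}_{a-u}(z')=C^h\mathrm{an}_{a-u}(z)$. Write $z'=\psi_h(z)$. Since $C$ commutes with $H$,
$$\mathrm{an}_{e}(\psi_hz)=C^h\,\mathrm{an}_{e}(z)\quad\text{for every multiple }e\le t-2u\text{ of }u.\tag{1}$$

By Lemma 7(a), nodes in layers $e+1,\dots,e+10u$ are ordered exactly as their sets $\mathrm{an}_e$ are ordered by inclusion. Taking $t-4u<e\le t-3u$ in (1) therefore shows that
$$\psi_0=\mathrm{id},\qquad \psi_1\psi_h=\psi_{h+1}\quad(h<v),\qquad \psi_v=\sigma^u.$$
It also shows that $\psi_1z\le\psi_1y$ for each edge $z\to y$.

So $\psi=\psi_1$ preserves order and satisfies $\psi^v=\sigma^u$. It is a bijection, and its inverse $\sigma^{-u}\psi^{v-1}$ also preserves order. The edges of $\mathbf T$ are the covering pairs of $\le$, so $\psi$ is a graph automorphism. Because $\mathbf T$ is connected, $\psi$ advances every node by the same number $k$ of layers, and $kv=u$.

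If $i\to j$ in $\mathcal K$, then $\mathrm{an}_{-2u}(i,0)=H^2\{i\}\subseteq CH^2\{j\}=\mathrm{an}_{-2u}(\psi(j,0))$. Hence $(i,0)\le\psi(j,0)$. Every $\mathcal K$-walk $w_0,\dots,w_v$ thus gives a chain
$$(w_0,0)\le\psi(w_1,0)\le\dots\le\psi^v(w_v,0)=(w_v,u).\tag{2}$$

*Step 3: $k=1$.* By (2), the endpoints in layer $u$ of any bidirected edge of $\mathcal K^v$ have a common ancestor in a layer at least $k$. It suffices to find two nodes of layer $u$ with a common ancestor in layer 1 but in no later layer.

For type (iii), take two variables at directed distance $u-1$. For types (i) and (ii), every node $z$ has a *free* child $c$, meaning that $z\to c$ lies on no cycle of the ball around $z$. Take $z$ in layer 1, and take descendants in layer $u$ of $c$ and of another child of $z$. A later common ancestor would put $z\to c$ on a cycle.

Thus $k=1$, $v=u$, $\psi$ is a twist, and $\mathcal K\subseteq\mathcal G_\psi$.

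*Step 4: $\mathcal K=\mathcal G_\psi$.* Let $(i,0)\to z=(x,1)$ be an edge of $\mathbf T$. There is a descendant $(j,u)$ of $z$ such that all paths from $(i,0)$ to $(j,u)$ pass through $z$. For types (i) and (ii), take a descendant of a free child of $z$. For type (iii), take $j=i$ if $x=i$, and otherwise take $j$ at directed distance $u-1$ from $x$.

Since $(i,j)\in H$, there is a $\mathcal K$-walk of length $u$ from $i$ to $j$. By (2), its second node $w_1$ satisfies $\psi(w_1,0)=z$. So every edge of $\mathcal G_\psi$ belongs to $\mathcal K$.

Finally, $\sigma^{-1}\psi$ restricts to a layer-preserving automorphism of any two consecutive layers. If the DBN graph is asymmetric, then $\psi=\sigma$. ∎

**Corollary 3** *With bounded degrees and an asymmetric DBN graph, Algorithm 1 is correct in the setting of Theorem 2.*

**Proof** Write $\mathrm{pa}(k)$ for the parent set of $k$. We establish two facts:

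- **(C1)** Every $\mathrm{cl}(\tau)$ contains a parent set.
- **(C2)** If $\tau\subseteq\mathrm{pa}(k)$, then $\mathrm{cl}(\tau)\subseteq\mathrm{pa}(k)$.

Fact (C2) follows from Lemma 7(a), since $\bigcap_{i\in\tau}H_i\supseteq\mathrm{de}_u(k,1)$.

For (C1), it suffices to show that all common descendants of $\tau\times\{0\}$ in layer $u$ descend from one node of layer 1. This is trivial if there are none. For types (i) and (iii), it follows from Lemma 7(b), since a common descendant of two distinct nodes of layer 0 lies in a layer at least 1.

For type (ii), apply Lemma 6(a) to the descendants of the three nodes up to layer $u$. If every pair had two minimal common descendants, the three nodes would have three distinct nearest nodes on the cycle, all belonging to $\{p,p'\}$. So some pair has a unique minimal common descendant. Any ancestor of that node in layer 1 will do.

No parent set contains another, so (C1) and (C2) show that $\mathcal P$ is exactly the family of parent sets. By reversal, $\mathcal C$ is the family of child sets. Both membership graphs are therefore copies of the DBN graph. Asymmetry forces $\phi(\mathrm{pa}(k))=k$, so $\hat A=A$.

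If $A^v=A^u$ with $1\le v<u$, then $(i,0)$ and $(i,u-v)$ would have the same descendants in layer $u$, contrary to Lemma 7(a). So the rate is also correct. ∎

We now turn to random graphs. Give node $i$ a set of $d_i^+$ out-stubs and $d_i^-$ in-stubs, and match out-stubs to in-stubs uniformly at random. With bounded degrees, the probability of no repeated edge is bounded away from zero (Janson, 2014). Conditioning on that event gives our model, so it suffices to prove whp statements for the random matching.

Put $L=\ln n$. We write *wvhp* for probability $1-n^{-\omega(1)}$, which permits union bounds over polynomially many events.

A *forward exploration* exposes edges breadth first. In each generation it matches the *active* stubs, which are the out-stubs of the nodes discovered in the preceding generation. An exposure that reaches an already discovered node is a *collision*. Backward explorations are defined by reversal.

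Suppose a generation has $Z\ge L^6/2$ active stubs, and $O(n/L^2)$ nodes have been discovered by its end. Each exposure creates at most $\Delta$ active stubs, and creates $\nu+O(L^{-2})$ in conditional expectation. By Azuma's inequality, wvhp,
$$\text{the next generation has }(1+O(L^{-2}))\,\nu Z\text{ active stubs.}\tag{3}$$
Over $O(L)$ generations, these errors compound to a factor $1+o(1)$.

Set
$$t_0=\lceil6\log_3L\rceil,\qquad R=\lfloor\tfrac15\log_{2\Delta}n\rfloor,\qquad r=\lfloor R/10\rfloor.$$
Choose a constant $K\ge3$ with $\Delta^{t_0+1}\le L^{K-3}$ for large $n$. Write $D_{\le t}=D_0\cup\dots\cup D_t$.

**Lemma 8** *Whp, $\mathcal G$ and its reversal satisfy the following.*

*(a) $\mathcal G$ is $R$-tree-like of type (ii). All but $o(n)$ balls of radius $R$ in $\mathcal G$ have no cycle.*

*(b) $|D_{\le t}(x)|\le L^K\nu^t$ for all $x,t$. If $\nu^t\le n/L^K$, then also $|D_t(x)|\ge L^{-K}\nu^t$.*

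*(c) For $|I|\le2$, exposing the edges leaving $D_{\le s-1}(I)$ produces at most $L^{3K}(1+\nu^{2s}/n)$ collisions.*

*(d) The DBN graph is asymmetric.*

These properties are of familiar kinds; compare Lubetzky and Sly (2010) for (a) and McKay and Wormald (1984) for (d).

**Proof** (a) Exposing a ball of $\mathcal G$ takes $O(n^{1/5})$ steps. Each closes a cycle with probability $O(n^{-4/5})$. The ball therefore has a cycle with probability $O(n^{-3/5})$, and two cycles with probability $O(n^{-6/5})$. Apply Markov's inequality and a union bound, respectively. The graph $\mathbf T$ is a covering graph of $\mathcal G$, and a connected cover of a graph with at most one cycle has at most one cycle.

(b) By (a), the first $t_0$ generations have at most one collision. They therefore end with $Z$ active stubs, where $L^6\le3^{t_0}\le Z\le L^{K-3}$. By (3), generation $t\ge t_0$ has $(1+o(1))Z\nu^{t-t_0}$ active stubs as long as $Z\nu^{t-t_0}\le n/L^2$. This gives both bounds in that range. For $t<t_0$ they are immediate. For larger $t$, the upper bound exceeds $n$ and the lower bound is not asserted.

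(c) Among the first $N\le n$ exposures, the number of collisions is dominated by a binomial variable with mean $O(N^2/n)$. Wvhp it is at most $L^2(1+N^2/n)$. This bound is trivial for $N>n$. By (b), we may take $N\le\Delta L^K\nu^s$.

(d) If the DBN graph is not asymmetric, it has a layer-preserving automorphism of prime order $p$. Suppose this automorphism has $q$ nontrivial orbits, and so moves $s=pq$ nodes. Edges at moved nodes fall into orbits of size $p$. Let $\alpha$ of these orbits have both ends moved, and $\beta$ have one end moved. Counting degrees gives $3q\le2\alpha+\beta\le\Delta q$.

There are at most $(2n)^s/q!$ choices of permutation, and at most $s^{2\alpha}(ns)^\beta/(\alpha!\beta!)$ choices of edge orbits. Any $e$ specified pairs are all edges with probability at most $(O(1)/n)^e$. Use $q^j/j!\le\exp(q)$ and $p^{2\alpha+\beta}\le2^{\Delta s}$. The expected number of such configurations is then at most
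$$O(1)^s\,q^{x}\,n^{-px-(p-1)\beta},\qquad\text{where }x=\alpha-q\text{ and }2x+\beta\ge q.$$

If $x\ge0$, then $q\le n$ bounds the last two factors by $n^{-(p-1)(x+\beta)}\le n^{-s/4}$. If $x<0$, they are at most $n^{-(p-1)(2x+\beta)}\le n^{-s/2}$. The total is $\sum_{s\ge2}O(s^3)\,(O(1)n^{-1/4})^s=o(1)$. ∎

**Theorem 1** *Whp, $u^*=\log_\nu n+O(\log L)$ and $u^\circ=\frac12\log_\nu n+O(\log L)$.*

**Proof** By Lemma 8(b), a node of $\mathcal G^u$ has at most $L^K\nu^u$ children and at most $L^{2K}\nu^{2u}$ bidirected neighbors. This gives the lower bounds.

For the upper bounds, we use the two-tree method of Bollobás and Fernandez de la Vega (1982). Explore forward from $x$ and backward from $y$ for $t_0$ generations each. Count an encounter with either tree as a collision. Three or more collisions have probability $n^{-3+o(1)}$. Each collision damages at most one branch at each root. With at most two collisions, each tree therefore retains at least $3^{t_0}\ge L^6$ active stubs.

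Continue the first exploration, and then the second, to depth $t_1=t_0+\lceil\frac12\log_\nu n\rceil$. By (3), each makes at most $\sqrt n\,L^{O(1)}$ exposures. Wvhp the first consumes at most $L^2$ of the second's waiting stubs, and the second consumes at most $L^{O(1)}$ of the first's. So each ends with at least $L\sqrt n$ unmatched active stubs. The probability that none of these are matched to each other is at most $\exp(-L^2n/m)$. A union bound over $x,y$ shows that $A^{2t_1+1}$ is complete whp.

For bidirected edges, explore backward from both $x$ and $y\ne x$ to depth $t_1$. One further generation of the first tree discovers $\Omega(L\sqrt n)$ nodes, each with an unmatched out-stub. Wvhp an active stub of the second tree is matched to one of these. Thus whp every pair has a common ancestor at lag $t_1+1$. Hence $u^\circ\le t_1+2$ and $u^*\le2t_1+1$. ∎

If two different powers of $A$ coincide, the sequence of powers is periodic from then on. By Theorem 1, the powers are therefore distinct until they become complete.

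We also need to control walks that merge late. For $|I|\le2$, let $E_t^\ell(I)$ be the set of common endpoints of two walks of length $t$ that start in $I$ and are at different nodes at time $\ell$. Take it to be empty if $t\le\ell$. Two such walks merge at some time $s>\ell$, at the endpoint of a collision. Lemma 8(b,c) gives
$$|E_t^\ell(I)|\le\sum_{s=\ell+1}^tL^{3K}\Big(1+\frac{\nu^{2s}}n\Big)L^K\nu^{t-s}\le2L^{4K}\nu^t\Big(\nu^{-\ell}+\frac{\nu^t}n\Big).\tag{4}$$

**Theorem 4** *Whp, the class is a singleton for $2\le u\le cu^*$, and Algorithm 1 is correct for $2\le u\le u^*-c'\log\log n$.*

**Proof** Part (a) follows from Theorems 1 and 2 and Lemma 8(a,d).

For (b), choose $c'$ so that $\nu^u\le n/L^{10K}$. By (4), every $E_u^r(I)$ has size at most $\eta=3\nu^uL^{-6K}$. By Lemma 8(b),
$$\nu^uL^{-4K}\le\theta\le\nu^uL^{-2K}.$$
We verify (C1) and (C2). Put $r'=\min(r,u)$.

Let $\tau=\{i,j,l\}$. As in Corollary 3, all common descendants of $\tau\times\{0\}$ in layer $r'$ descend from one node $(k,1)$. Consider a node of $H_i\cap H_j\cap H_l$ outside $E_u^r(\{i,j\})\cup E_u^r(\{i,l\})$. Walks to it from $i,j,l$ agree at time $r'$, so it belongs to $D_{u-1}(k)$. Since $2\eta\le\theta$, we get $\mathrm{pa}(k)\subseteq\mathrm{cl}(\tau)$. This is (C1).

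Now let $i\in\tau\subseteq\mathrm{pa}(k)$ and $j\notin\mathrm{pa}(k)$. By Lemma 7(a), some child $(x,2)$ of $(k,1)$ shares no descendant in layer $r'$ with $(j,0)$. Thus $D_{u-2}(x)\cap H_j\subseteq E_u^r(\{i,j\})$. At least $L^{-K}\nu^{u-2}-\eta>\theta$ nodes of $D_{u-2}(x)$ lie outside $H_j$. All of them belong to $\bigcap_{i'\in\tau}H_{i'}$, so $j\notin\mathrm{cl}(\tau)$. This is (C2).

As in Corollary 3, $\hat A=A$. Since $H$ is incomplete, no earlier power equals it. ∎

For the rest of the Appendix, $\mathcal G$ is $d$-regular, $d\ge20$, and $d^u\le n^{1-\varepsilon}$. All $o(1)$ terms are uniform in $u$. Lemma 7 no longer reaches from one measurement to the next, so we prove approximate replacements for it.

We begin with the sizes of descendant sets. The loss $d|D_{s-1}(x)|-|D_s(x)|$ is zero for $s=1$. Its total over $s\le r$ is at most 1, and is zero if the ball around $x$ has no cycle. Lemma 8(c) bounds all later losses. Hence, for $t\le u$,
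$$|D_t(x)|\ge(1-d^{-2}-o(1))d^t\ge0.997\,d^t,\qquad |A^t|=(1-o(1))\,nd^t,\tag{5}$$
where $|A^t|$ counts edges. The same bound holds for $U_t(x)$.

**Lemma 9** *Whp, for all $i,x$ and $t\le2u/3$, at most $0.264\,d^{u-t}$ nodes of $D_{u-t}(x)$ are reached from $i$ by a walk of length $u$ that is not at $x$ at time $t$. The reversed statement also holds.*

**Proof** Let $e_s$ count the nodes of $D_s(x)$ with a parent in $D_{t+s-1}(i)\setminus D_{s-1}(x)$. For a walk as in the statement, consider the least $s\ge1$ for which it is in $D_s(x)$ at time $t+s$. This shows that the number of endpoints is at most $d^{u-t}\sum_{s=1}^{u-t}e_sd^{-s}$.

Expose the edges leaving $D_{\le s-1}(x)$, and then the remaining edges leaving $D_{\le t+s-1}(i)$. A node counted by $e_s$ either receives a collision in the first phase or is hit in the second. There are at most $4d^{t+s}$ exposures, and each does this with conditional probability $O(d^s/n)$. So $e_s$ is dominated by a binomial variable with mean $O(d^{t+2s}/n)$.

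Wvhp $e_s\le L^2(1+d^{t+2s}/n)$, so the terms with $d^s>L^3$ sum to $o(1)$. If $d^s\le L^3$, the mean is at most $n^{-1/3-2\varepsilon/3+o(1)}$. Then $\Pr(e_s\ge6)\le n^{-2-4\varepsilon+o(1)}$, which permits a union bound over $i,x,t,s$. The whole sum is therefore at most $5/(d-1)+o(1)<0.264$. ∎

**Lemma 10** *Whp, for every set of $k\le L^{20}$ nodes, the walks of length at most $(1-\varepsilon)\log_dn$ that start and end in the set together visit $O(kL)$ nodes.*

**Proof** Put $M=\lceil2k/\varepsilon\rceil$. If the walks visit more than $k+M(L+1)$ nodes, we can list $M$ of them, each using an edge absent from its predecessors. Expose these walks in order.

Specify each walk by its start, its sequence of out-stubs, and the position of its last newly exposed edge. There are $O(kLn^{1-\varepsilon})$ choices. That edge must end at a node of the set or at a node already visited, which has conditional probability $O(ML/n)$. The total probability is at most $\sum_k n^k(n^{-\varepsilon}L^{O(1)})^M=o(1)$. ∎

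Call a biclique $(I,J)$ of $H$ *large* if $|I||J|\ge d^u/3$.

**Lemma 11** *Whp, every large biclique has a* center *$(x,t)$, with $0\le t\le u$, such that $U_t(x)$ contains at least a fraction $1-1/L$ of $I$, and $D_{u-t}(x)$ contains at least a fraction $1-1/L$ of $J$.*

It follows that $|I|\le(1+o(1))d^t$ and $|J|\le(1+o(1))d^{u-t}$. So every biclique has at most $(1+o(1))d^u$ pairs, and a large one has only $o(d^u)$ pairs outside its center's rectangle.

**Proof** Fix a graph satisfying Lemmas 8 and 10. Since $|I|\le d^u$, we can choose $0\le a\le u$ with $d^a\le|I|<d^{a+1}$. Then $|J|\ge d^{u-a}/(3d)$. For each $(i,j)\in I\times J$, fix a walk of length $u$ from $i$ to $j$. Call its node at time $a$ its *midpoint*.

Put $k=\lceil L^{10}\rceil$ and $\gamma=1/(4k)$. Call $x$ *heavy* if $|U_a(x)\cap I|\ge\gamma|I|$ or $|D_{u-a}(x)\cap J|\ge\gamma|J|$.

*Most midpoints are heavy.* Suppose a fraction $\xi$ of pairs have a non-heavy midpoint. Sample $k$ elements from each of $I$ and $J$, independently and uniformly. Condition on one sampled pair having a non-heavy midpoint $x$. With probability at least $1-2k\gamma=1/2$, no other sample from $I$ lies in $U_a(x)$ and no other sample from $J$ lies in $D_{u-a}(x)$. No other sampled pair then has midpoint $x$. The expected number of distinct midpoints is thus at least $\xi k^2/2$. Lemma 10 gives $\xi=O(L^{-9})$.

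*There are few heavy nodes.* By (4), there is an $\ell=O(\log L)$ such that nodes at undirected distance greater than $2\ell$ have sets $D_{u-a}$ overlapping in at most $\gamma^2|J|/4$ elements. Suppose $2/\gamma$ pairwise distant nodes each covered $\gamma|J|$ elements of $J$. Together they would cover at least $2|J|-|J|/2>|J|$ elements, which is impossible. The same argument applies to $I$. So the heavy nodes lie in $O(1/\gamma)$ balls of radius $2\ell$, and number $L^{O(1)}$.

*Reduction to one ball.* Call $j\in J$ *clean* if it lies in no $E_{u-a}^r(\{x,x'\})$ with $x,x'$ heavy, allowing $x=x'$. Define clean elements of $I$ by reversal. By (4), the unclean fractions of $I$ and $J$ are $n^{-\Omega(1)}$.

Now sample $\lceil L^3\rceil$ elements from each side. With probability $1-o(1)$, the following all hold:

- Every sampled element is clean, and every sampled pair has a heavy midpoint.
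- Every set $U_t(x)\cup U_{t'}(x')$, with $t,t'\le u$, that contains the sample from $I$ contains a fraction at least $1-1/L$ of $I$.
- The corresponding statement holds for descendant sets and $J$.

For the last two items, there are $O(n^2L^2)$ candidate sets. One that misses a fraction $1/L$ contains the sample with probability at most $\exp(-L^2)$.

Fix such a sample. In $\mathbf T$, restrict each sampled walk to the layers from $\max(0,a-r)$ to $\min(u,a+r)$. By cleanliness, walks from the same $i$ have segments with the same first node. Likewise, walks to the same $j$ have segments with the same last node. The union of the segments therefore lies in a ball of radius $5r\le R$, and in this union every first node reaches every last node.

Apply Lemma 6(b). Its first alternative gives a center. In the crown alternative, let $t$ be the later of the layers of $p$ and $p'$. Then $|I|\le(2+o(1))d^t$ and $|J|\le(2+o(1))d^{u-t-1}$. This gives $|I||J|\le(4/d+o(1))d^u<d^u/3$, a contradiction. ∎

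We use one further published result. Whp, the second largest eigenvalue of a uniformly random $d$-regular bipartite graph is at most $2\sqrt{d-1}+o(1)$ (Brito et al., 2022, Theorem 4(i) of the arXiv version). Apply this to the DBN graph. The real doubly stochastic matrix $P=A/d$ then has operator norm $\rho$ on vectors of sum zero, where
$$\rho^2\le0.19+o(1),\qquad\text{and so}\qquad\frac{2\rho^2}{1-\rho^2}<0.69^2.\tag{6}$$

**Theorem 5** *Whp, $C^v=A^u$ implies that $C=A^k$ with $kv=u$. This pair belongs to $[\![\mathcal G^u]\!]$ exactly when $k=1$ or $k\le u-u^\circ+1$.*

**Proof** We prove the first statement by induction on $v$, for all $1\le u\le(1-\varepsilon)\log_dn$ at once. It is trivial for $v=1$.

Let $v\ge2$, and let $h$ be either $\lfloor v/2\rfloor$ or $\lceil v/2\rceil$. Both $h$ and $v-h$ are at least $v/3$. The $n$ bicliques
$$(I_w,J_w)=(C^{v-h}\{w\},\ \{w\}C^h),\qquad w\in V,$$
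cover $H$. We show that they are exactly the rectangles of one layer.

*Step 1: almost all centers lie in one layer.* By (5) and Lemma 11, all but $o(n)$ of these bicliques are large. Choose a center for each large one. The rectangles of these centers cover $(1-o(1))nd^u$ pairs.

Take a uniformly random directed path through layers $0,\dots,u$ of $\mathbf T$. It meets a center with probability $1-o(1)$, and the expected number of centers it meets is at most 1. So it meets exactly one with probability $1-o(1)$.

Let $\mu_t$ be the probability that it meets a center by time $t$. For $t<u$, the indicators of meeting a center by time $t$ and after time $t$ have covariance $-\mu_t(1-\mu_t)+o(1)$. The path is a stationary Markov chain with matrix $P$. Conditioning the two indicators on the states at times $t$ and $t+1$, respectively, bounds the absolute covariance by $\rho\mu_t(1-\mu_t)+o(1)$.

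Hence $\mu_t(1-\mu_t)=o(1)$ for every $t$. Let $s$ be the first time with $\mu_s>1/2$. Then layer $s$ contains $(1-o(1))n$ distinct centers. Call $w$ *aligned* if its biclique is large and its center lies in layer $s$.

*Step 2: $u/3\le s\le2u/3$.* Aligned nodes satisfy $|J_w|\le Q=(1+o(1))d^{u-s}$. For each edge of $H$, fix a $C$-walk $w_0,\dots,w_v$ between its ends. The edges whose walk visits a given node at a given position lie in a biclique, so they number $O(d^u)$. Thus $w_0,w_h,w_{v-h}$ are all aligned for $(1-o(1))nd^u$ edges.

Put $p=2h$ if $2h\le v$, and $p=h$ otherwise. Then $v-h\le p\le v$. Among the edges just described, there are at most $nQ^2$ possibilities for $(w_0,w_p)$. Given $w_p$, the node $w_v$ lies in $\{w_p\}C^{v-p}$. This set is contained in $J_{w_{v-h}}$, so it has at most $Q$ elements.

Hence $d^u\le(1+o(1))d^{3(u-s)}$, which gives $s\le2u/3$. Reversal gives $u-s\le2u/3$.

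*Step 3: aligned bicliques lie inside their rectangles.* Let $w$ be aligned with center $(x,s)$. Each $i\in I_w$ reaches all of $J_w$, and so reaches at least $(1/3-o(1))d^{u-s}$ nodes of $D_{u-s}(x)$. By Lemma 9, some walk from $i$ is at $x$ at time $s$. Thus $I_w\subseteq U_s(x)$. By reversal, $J_w\subseteq D_{u-s}(x)$.

*Step 4: every node of layer $s$ is a center.* Let $M$ be the set of nodes of layer $s$ that are not centers, and put $N=|M|=o(n)$. Suppose $N>0$. At most $N$ bicliques are unaligned. Let $N'$ of these be large.

Call an edge of $H$ *private to $x$* if all its walks of length $u$ in $\mathcal G$ are at $x$ at time $s$. By (5) and Lemma 9, each $x$ has at least
$$0.997\,(0.997-0.264)\,d^u>0.73\,d^u$$
private edges. By Step 3, edges private to nodes of $M$ must be covered by unaligned bicliques.

For a node $z$ in a layer $t\ne s$, let $\varphi(z)$ be the fraction of the $d^u$ paths through $z$ that meet $M$. The rectangle of $z$ contains at most $\varphi(z)d^u$ edges private to nodes of $M$. On layer $t$, the vector $\varphi$ is obtained from the indicator of $M$ by applying $P$ or $P^{\mathsf T}$ exactly $|t-s|$ times. Therefore
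$$\sum_{z\text{ outside layer }s}\big(\varphi(z)-N/n\big)^2\le\frac{2\rho^2}{1-\rho^2}\,N.$$

By Cauchy–Schwarz, (6) and Lemma 11, the unaligned bicliques cover at most
$$\Big(0.69\sqrt{NN'}+\frac{N-N'}3+o(N)\Big)d^u\le(0.69+o(1))\,Nd^u$$
of these private edges. The inequality holds because $0.69y+(1-y^2)/3$ is increasing on $[0,1]$. This is fewer than $0.73Nd^u$, a contradiction. So $N=0$.

*Step 5: identifying $C$.* The centers now give a bijection from $V$ to layer $s$. By (5) and Lemma 9, each $i\in U_s(x)$ begins an edge private to $x$, and each $j\in D_{u-s}(x)$ ends one. Only the biclique centered at $(x,s)$ can cover those edges. The inclusions in Step 3 are therefore equalities. So, for a permutation matrix $\Pi$,
$$C^{v-h}=A^s\Pi,\qquad C^h=\Pi^{-1}A^{u-s}.$$

Apply this conclusion with both choices of $h$. For $h=\lceil v/2\rceil$, we obtain
$$C^h=A^{s_1}\Pi_1=\Pi_2A^{s_2},$$
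where $\Pi_1,\Pi_2$ are permutation matrices and $1\le s_1,s_2<u$. Counting edges with (5) gives $s_1=s_2$.

The parent sets of $\mathcal G$ can be computed from the rows of $A^{s_1}$ without using the names of the columns. For $s_1=1$ they are the columns themselves. For $s_1\ge2$, this was shown in the proof of Theorem 4. Hence $\Pi_2$ permutes the family of parent sets, and extends to a layer-preserving automorphism of the DBN graph. By Lemma 8(d), $\Pi_2$ is the identity.

Thus $C^h=A^{s_1}$ with $h<v$. By induction, $C=A^k$ for some $k\ge1$. Since $A^{kv}=A^u$ is incomplete, $kv=u$.

*Step 6: bidirected edges.* Let $B_\ell$ be the relation of having a common ancestor at lag $\ell$, including the diagonal. Then $B_\ell\subseteq B_{\ell+1}=A^{\mathsf T}B_\ell A$. If two consecutive terms agree, all later terms agree with them. By Theorem 1, the sequence therefore increases strictly until it becomes complete at $\ell=u^\circ-1$.

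The bidirected edges of $\mathcal G^u$ are the off-diagonal pairs of $B_{u-1}$. Those of $A^k$ at rate $u/k$ are the off-diagonal pairs of $B_{u-k}$. They agree exactly when $k=1$ or $u-k\ge u^\circ-1$. ∎
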